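# Sharpening four upper bounds for the stability number of a graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** M. Ujvári gave four upper bounds on the stability number of a graph in terms of the order $n$, the maximum and minimum eigenvalues $\Lambda,\lambda$, and the squared coordinate sum $\Sigma$ of a unit Perron vector. For graphs with at least one edge we describe a bound $\kappa$ in the same data which lies between the theta number and the minimum of the four bounds. As $\Lambda\to\infty$, it is optimal up to $o(n)$ among all bounds $nB(\Lambda/n,|\lambda|/\Lambda,\Sigma/n)$ with $B$ continuous on $[0,1]^3$ and nondecreasing in its second variable. We also prove that all four of Ujvári's bounds hold for the chromatic number of the complementary graph, and we disprove his conjectured inequality between two of them.

**Keywords:** stability number, spectral bound, Perron vector, theta number

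## 1 Introduction

Hoffman's ratio bound estimates the stability number of a regular graph by its extreme eigenvalues, and in 1979 Lovász [9] showed that it bounds the theta number too. Its extensions to irregular graphs use further information, such as the minimum degree [5], [6], [7], the entries of the Perron vector [4], [14], or all the main eigenvalues and main angles [2]. Ujvári [11] derived four bounds, modelled on theorems of Wilf and Hoffman, which need only one number besides the order and the extreme eigenvalues. In this paper we study how far bounds in these data can be improved. Some notation is needed to state the results.

Let $G$ be a simple graph on $\{1,\dots,n\}$ with at least one edge. We denote its complement by $\overline G$, its adjacency matrix by $A=A(G)$, and the maximum and minimum eigenvalues of $A$ by $\Lambda=\Lambda_G$ and $\lambda_G$. The symbols $I$, $J$, $\mathbf 1$ stand for the identity matrix, the all-ones matrix and the all-ones vector. Norms are Euclidean for vectors and spectral for matrices. Fix any nonnegative unit vector $u$ with $Au=\Lambda u$, and let
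$$\Sigma=\Sigma_G:=(\mathbf 1^Tu)^2 .$$

The stability, theta and chromatic numbers are denoted by $\alpha,\vartheta,\chi$. The colouring number, $\operatorname{col}$, is one plus the largest minimum degree of an induced subgraph. The sandwich theorem [9] and Wilf's argument [12] give
$$\alpha(G)\le\vartheta(G)\le\chi(\overline G)\le\operatorname{col}(\overline G)\le\Lambda_{\overline G}+1. \tag{1}$$

The main theorem of [11] states that $\alpha(G)$ is at most each of
$$\iota_1:=n-\frac{\Lambda}{\Sigma-\Lambda},\qquad \iota_2:=n-1-\Lambda-\lambda_G,$$
$$\iota_3:=\frac{n-\Lambda+\sqrt{(n-\Lambda)^2+4\Lambda(n-1-\Lambda)}}2,\qquad \iota_4:=n-1+\frac\Sigma2-\Lambda .$$

We call the data $(n,\Lambda,\ell,\Sigma)$ *admissible* if $n$ is an integer and
$$1\le\ell\le\Lambda,\qquad \Lambda+1\le\Sigma\le n .$$
Every graph with an edge yields admissible data, with any $\ell\in[-\lambda_G,\Lambda]$. For admissible data define $\theta,\varphi\in[0,\pi/2)$ by
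$$\sin^2\theta=\frac{\ell}{\Lambda+\ell},\qquad \cos^2\varphi=\frac\Sigma n .$$
The function
$$g(s):=\frac{(s+\Lambda-n)^2}{n-s+\Lambda^2/s}\qquad(n-\Lambda\le s\le n)$$
increases strictly from $0$ to $n$. Let
$$
\begin{aligned}
\kappa_1&:=n-\Lambda-\tfrac12+\sqrt{\left(\Lambda+\tfrac12\right)^2-\Lambda(\Lambda+1)^2/\Sigma},\\
\kappa_2&:=n-1-\Lambda+\ell,\\
\kappa_3&:=g^{-1}(n-\Sigma),\\
\kappa_4&:=n\sin^2\left(\min\{\theta+\varphi,\pi/2\}\right),
\end{aligned}
$$
and
$$\kappa_0:=\min\{\kappa_1,\kappa_2,\kappa_3\},\qquad \kappa=\kappa(n,\Lambda,\ell,\Sigma):=\min\{\kappa_0,\kappa_4\}.$$
Note that $\kappa_1,\kappa_2,\kappa_3\in[n-\Lambda,n)$. We write $\kappa(G)$ and $\kappa_i(G)$ for the values at the data of $G$ with $\ell=-\lambda_G$.

Sections 2, 3 and 5 establish the inequalities
$$\alpha(G)\le\vartheta(G)\le\kappa(G)\le\kappa_0(G), \tag{2}$$
$$\chi(\overline G)\le\operatorname{col}(\overline G)\le\kappa_0(G)\le\min\{\iota_1,\iota_2,\iota_3,\iota_4\}. \tag{3}$$
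In particular, none of the bounds $\iota_i$ is ever smaller than $\vartheta(G)$ or $\chi(\overline G)$, which answers two questions of [11].

Section 4 contains the converse. For all admissible data with $\Lambda$ large there is a connected graph $H$ on $n$ vertices with
$$\Lambda_H=\Lambda+o(\Lambda),\quad \lambda_H\ge-\ell-o(\Lambda),\quad \Sigma_H=\Sigma+o(n),\quad \alpha(H)\ge\kappa-o(n),$$
uniformly as $\Lambda\to\infty$. Hence no bound that is continuous in the normalized data and nondecreasing in $\ell$ can improve on $\kappa$ by more than $o(n)$. For continuous bounds in $n,\Lambda,\Sigma$ alone, no monotonicity is needed. There the optimum is $\kappa(n,\Lambda,\Lambda,\Sigma)$, up to $o(n)$, for each of $\alpha(G)$, $\vartheta(G)$ and $\chi(\overline G)$.

The four terms are related to earlier work as follows. The bound $\kappa_1$ appears to be new. The number $\kappa_2(G)$ is $\iota_2$, for which we prove a stronger conclusion. The bound $\kappa_3$ is an estimate of Wilf's bound $\Lambda_{\overline G}+1$ from our data. The bound $\kappa_4$ equals Hoffman's bound when $\Sigma=n$, and is a closed-form consequence of results in [2] and [14]. The point of Section 4 is that, in the above sense, this list is complete.

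## 2 Bounds of Wilf's type

In this section we derive $\kappa_1$ and $\kappa_3$. Like Wilf's lower bound $\Sigma/(\Sigma-\Lambda)$ on the clique number [13], they do not involve the minimum eigenvalue.

For $0<q\le\Lambda$ and $p\ge0$ let
$$f(q):=\frac{\Lambda(\Lambda+1)^2}{q(2\Lambda+1-q)},\qquad F_q(p):=\frac{q(p+\Lambda)^2}{pq+\Lambda^2}.$$
The function $f$ is strictly decreasing, and $f(n-\kappa_1)=\Sigma$. If $s+q=n$, then
$$s(\Lambda-q)^2+q(s+\Lambda)^2=n(sq+\Lambda^2), \tag{4}$$
that is, $g(s)+F_q(s)=n$. Thus, for $n-\Lambda\le s<n$ and $q=n-s$,
$$s\le\kappa_1\iff f(q)\le\Sigma,\qquad\quad s\le\kappa_3\iff\Sigma\le F_q(s). \tag{5}$$

We will use the following partition. Let $s=\operatorname{col}(\overline G)$ and $q=n-s$. Choose a set $U$ on which $\overline G$ induces a graph of minimum degree $s-1$. Put $d:=|U|-s\ge0$ and $Y:=V(G)\setminus U$. Then $|Y|=q-d$, and the degrees in $G[U]$ are at most $d$. Write $u=x+y$, with $x$ supported on $U$ and $y$ on $Y$. We have
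$$x^TAx\le d\|x\|^2. \tag{6}$$

**THEOREM 2.1.** *For any graph $G$ with an edge, $\operatorname{col}(\overline G)\le\kappa_1(G)$.*

*Proof.* Take the partition above. As $\kappa_1\ge n-\Lambda$, we may assume $q<\Lambda$. Let $M:=\sqrt\Sigma/(\Lambda+1)$. Then
$$0\le A(\overline G)u=(J-I-A)u=(\Lambda+1)(M\mathbf 1-u), \tag{7}$$
so every entry of $u$ is at most $M$. Define $\beta$ by $\mathbf 1^Ty=\beta M$. Then
$$0\le\beta\le q-d<\Lambda-d,\qquad \|y\|^2\le\beta M^2,\qquad \mathbf 1^Tx=(\Lambda+1-\beta)M .$$

First we estimate $x^TAx$ from below. By $y^TA(\overline G)y\le y^TA(\overline G)u$ and (7),
$$y^TAy=\beta^2M^2-\|y\|^2-y^TA(\overline G)y\ \ge\ \beta^2M^2-(\Lambda+1)\beta M^2+\Lambda\|y\|^2 .$$
Since $x=u-y$, it follows that
$$x^TAx=\Lambda-2\Lambda\|y\|^2+y^TAy\ \ge\ \Lambda-M^2\beta(2\Lambda+1-\beta). \tag{8}$$

On the other hand, (6) gives
$$\Lambda\|x\|^2=x^TAx+x^TAy\le d\|x\|^2+M^2\beta(\Lambda+1-\beta).$$
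As $\beta<\Lambda-d$, we obtain
$$\|x\|^2\le M^2(\Lambda+1-\beta)\le M^2(2\Lambda+1-2\beta-d).$$
Together with (6) and (8), this yields
$$\frac{\Lambda}{M^2}\le\beta(2\Lambda+1-\beta)+d(2\Lambda+1-2\beta-d)=(\beta+d)(2\Lambda+1-\beta-d).$$
The right side is at most $q(2\Lambda+1-q)$, because $\beta+d\le q<\Lambda$. Hence $q>0$ and $f(q)\le\Sigma$, and the statement follows from (5). $\square$

**THEOREM 2.2.** *For any graph $G$ with an edge, $\Lambda_{\overline G}+1\le\kappa_3(G)$.*

*Proof.* Let $s:=\Lambda_{\overline G}+1$ and $q:=n-s$. As $\overline G$ is not complete, $q>0$, and we may assume $q<\Lambda$. Choose a nonnegative unit vector $v$ with $(J-A)v=sv$, and put $\xi:=\mathbf 1^Tv$. Then
$$\xi^2=s+v^TAv\ge s,\qquad \xi\sqrt\Sigma=u^TJv=(s+\Lambda)\,u^Tv .$$
The Cauchy–Schwarz inequality for the projections of $u$ and $v$ onto $\mathbf 1^\perp$ reads
$$\xi^2\Sigma\left(\frac1{s+\Lambda}-\frac1n\right)^2\le\left(1-\frac\Sigma n\right)\left(1-\frac{\xi^2}n\right).$$
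Therefore
$$\frac{(\Lambda-q)^2}{(s+\Lambda)^2}\le\frac{n-\Sigma}{\Sigma}\cdot\frac{n-\xi^2}{\xi^2}\le\frac{n-\Sigma}{\Sigma}\cdot\frac qs .$$
By (4) this gives $\Sigma\le F_q(s)$, and (5) applies. $\square$

The next lemma will be needed in Sections 4 and 5.

**LEMMA 2.1.** *For admissible data, let $n-\Lambda\le s\le\min\{\kappa_1,\kappa_3\}$, $q:=n-s$, and $p_0:=\Lambda(\Lambda+1-q)/q$. Then*
$$F_q(p_0)\le\Sigma\le F_q(s)\qquad\text{and}\qquad p_0\le s .$$

*Proof.* Substitution gives $F_q(p_0)=f(q)$, so the first claim is (5). The derivative of $F_q$ has the sign of $pq+\Lambda(2\Lambda-q)$, which is positive. This implies the second claim. $\square$

## 3 Bounds of Hoffman's type

In this section we treat the two terms that involve the minimum eigenvalue. Throughout, $G$ has an edge and $\ell\in[-\lambda_G,\Lambda]$.

The first proof applies the $2\times2$ compression from [11, Theorem 3.1] to the partition of Section 2.

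**THEOREM 3.1.** *The inequality $\operatorname{col}(\overline G)\le\kappa_2$ holds.*

*Proof.* Let $q,d,x,y$ be as in Section 2. We may again assume $q<\Lambda$. The degrees in $G[U]$ and $G[Y]$ are then less than $\Lambda$, so neither $x$ nor $y$ is zero.

Compress $A$ to the plane with orthonormal basis $x/\|x\|$, $y/\|y\|$. This plane contains $u$, so one eigenvalue of the compression is $\Lambda$. The other is at least $-\ell$. The diagonal entries are at most $d$ and $|Y|-1=q-d-1$, respectively. Taking the trace, we get $\Lambda-\ell\le q-1$, as required. $\square$

Cardoso and Rowlinson [2] proved
$$\alpha(G)\le\inf_{t>-\lambda_G}t\,\mathbf 1^T(A+tI)^{-1}\mathbf 1, \tag{9}$$
and by [14, Theorem 4.1] the right side also bounds $\vartheta(G)$. For $t>\ell$ the expression in (9) is at most $t\Sigma/(t+\Lambda)+t(n-\Sigma)/(t-\ell)$, and minimizing this leads to $\kappa_4$. We give a direct proof instead, since the following lemma has a second application.

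**LEMMA 3.1.** *Let $h\in[0,1]^n$, and define $\psi,\omega\in[0,\pi/2]$ by $\sum_i h_i=n\sin^2\psi$ and $\sum_i h_iu_i^2=\sin^2\omega$. Then $\psi\le\omega+\varphi$.*

*Proof.* Applying the Cauchy–Schwarz inequality to both sums, we have
$$\sqrt n\cos\varphi=\sum_i h_iu_i+\sum_i(1-h_i)u_i\le\sqrt n\,(\sin\psi\sin\omega+\cos\psi\cos\omega).$$
Thus $\cos\varphi\le\cos(\psi-\omega)$. $\square$

**THEOREM 3.2.** *The inequality $\vartheta(G)\le\kappa_4$ holds.*

*Proof.* By [9, Theorem 5], there are unit vectors $c,b_1,\dots,b_n$, with $b_i^Tb_j=0$ for all edges $\{i,j\}$ of $G$, such that $\vartheta(G)=\sum_i h_i$, where $h_i:=(c^Tb_i)^2$. Put $t:=\sum_i h_iu_i^2$ and $z_i:=u_i(c^Tb_i)b_i$.

The matrix $A+\ell I-(\Lambda+\ell)uu^T$ is positive semidefinite, so its inner product with the Gram matrix of the $z_i$ is nonnegative. As $c^T\sum_i u_iz_i=t$, we obtain
$$0\le\ell t-(\Lambda+\ell)\Big\|\sum_i u_iz_i\Big\|^2\le\ell t-(\Lambda+\ell)t^2 .$$
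Hence $t\le\sin^2\theta$. (For incidence vectors of stable sets this is the weighted ratio bound of [4].) Lemma 3.1 completes the proof. $\square$

In view of (1), we have proved (2) and the first two inequalities of (3).

The 5-cycle shows that $\vartheta(G)$ cannot be replaced by $\chi(\overline G)$ in Theorem 3.2. For $\ell=\Lambda$, however, the replacement costs only a small error.

**THEOREM 3.3.** *For any graph $G$ with an edge,*
$$\chi(\overline G)\le\kappa(n,\Lambda,\Lambda,\Sigma)+O(n/\sqrt\Lambda),$$
*with an absolute implied constant.*

*Proof.* Only the term $\kappa_4$, with $\theta=\pi/4$, needs attention. Let $r:=\sqrt\Lambda$. We may assume $r\ge4$.

Let $\nu$ be the matching number of $G$. By the Tutte–Berge formula [1], there is a vertex set $X$ such that $G-X$ has $n-2\nu+|X|$ odd components. Let $Z$ be the union of the components of $G-X$ with at most $r$ vertices. Then $G-X$ has at most $|Z|+n/r$ components. Define $h_i$ to be $1$ on $Z$, $0$ on $X$, and $1/2$ elsewhere. We get
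$$\chi(\overline G)\le n-\nu\le\frac{n+|Z|-|X|}2+\frac n{2r}=\sum_i h_i+\frac n{2r}.$$

Let $a,b$ be the norms of the restrictions of $u$ to $Z$ and $X$. Every edge leaving $Z$ ends in $X$, so the eigenvalue equation gives $\Lambda a^2\le ra^2+\Lambda ab$. Thus $a-b\le a/r$, and
$$\sum_i h_iu_i^2=\frac{1+a^2-b^2}2\le\frac12+\frac1r .$$
Lemma 3.1 now applies with $\omega\le\pi/4+O(1/r)$, and gives $\sum_i h_i\le\kappa_4+O(n/r)$. $\square$

## 4 Optimality

In this section we construct graphs that nearly attain $\kappa$. The data are first represented by a weighted graph with two nontrivial vertex classes, and the weights are then rounded to $0$ and $1$. In the first lemma $p$ and $q$ play the role of the class sizes, and $-m$ is the eigenvalue of the quotient matrix other than $\Lambda$.

**LEMMA 4.1.** *For admissible data let $s:=\kappa$ and $q:=n-s$. There are real numbers $p,m$ with*
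$$0\le p\le s,\qquad 0\le m\le\ell,\qquad \Lambda m\le pq,\qquad \Lambda-m\le q \tag{10}$$
*and*
$$\Phi(p,m):=\frac{\left(\sqrt{pm}+\sqrt{q\Lambda}\right)^2}{\Lambda+m}=\Sigma .$$
*If $\kappa=\min\{\kappa_2,\kappa_4\}$, then also $m\ge\ell-1$.*

*Proof.* We have $s>0$, and $q\ge1$ since $\kappa_2\le n-1$. Define $\psi,\theta_m\in[0,\pi/2)$ by $\tan^2\psi=s/q$ and $\tan^2\theta_m=m/\Lambda$. Then $\theta_\ell=\theta$, and $s\le\kappa_4$ gives $\psi\le\theta+\varphi$. Direct substitution shows that
$$\Phi(s,m)=n\cos^2(\psi-\theta_m),\qquad\text{and}\qquad \Phi(p,pq/\Lambda)=F_q(p)\ \text{ if }q\le\Lambda. \tag{11}$$

The set $D$ of pairs $(p,m)$ satisfying (10) is convex, and $\Phi$ is continuous on it. So it suffices to find a point of $D$ with $\Phi\le\Sigma$ and a point of $D$ with $\Phi\ge\Sigma$.

*A point with $\Phi\le\Sigma$.* If $q>\Lambda$, then $s<n-\Lambda\le\kappa_0$, so $s=\kappa_4$ and $\psi=\theta+\varphi$. The point $(0,0)$ lies in $D$, and
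$$\Phi(0,0)=q=n\cos^2(\theta+\varphi)\le\Sigma .$$
If $q\le\Lambda$, take $p_0$ from Lemma 2.1 and $m_0:=p_0q/\Lambda=\Lambda+1-q$. The inequality $s\le\kappa_2$ says that $m_0\le\ell$. By Lemma 2.1 and (11), $(p_0,m_0)\in D$ and $\Phi(p_0,m_0)\le\Sigma$.

*A point with $\Phi\ge\Sigma$.* Let
$$m_1:=\min\{s\Lambda/q,\ sq/\Lambda,\ \ell\}.$$
Then $(s,m_1)\in D$. Indeed, only $\Lambda-m_1\le q$ needs checking. It is trivial for $q>\Lambda$, while for $q\le\Lambda$ each of the three numbers is at least $m_0$. There are three cases.

- If $m_1=s\Lambda/q$, then $\theta_{m_1}=\psi$ and $\Phi(s,m_1)=n\ge\Sigma$.
- If $m_1=sq/\Lambda<s\Lambda/q$, then $q<\Lambda$, and $\Phi(s,m_1)=F_q(s)\ge\Sigma$ by Lemma 2.1.
- If $m_1=\ell$, then $0\le\psi-\theta\le\varphi$, and $\Phi(s,m_1)\ge n\cos^2\varphi=\Sigma$.

It remains to prove the last statement. If $\kappa=\kappa_2$, then $m\ge\Lambda-q=\ell-1$. If $\kappa=\kappa_4$, then $\psi=\theta+\varphi$. In this case $m<\ell$ would give $\psi-\theta_m>\varphi$ and $\Phi(p,m)\le\Phi(s,m)<\Sigma$, so $m=\ell$. $\square$

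For the rounding we use a theorem of Kyng, Luh and Song [8, Theorem 1.4]. It states that for vectors $z_k$ and independent real random variables $\xi_k$ of finite support, there are values $\varepsilon_k$ in the supports of the $\xi_k$ with
$$\Big\|\sum_k(\varepsilon_k-\mathbb E\xi_k)z_kz_k^T\Big\|\le4\,\Big\|\sum_k\operatorname{Var}(\xi_k)(z_kz_k^T)^2\Big\|^{1/2}. \tag{12}$$
We encode edges by the vectors $e_i\pm e_j$, as Marcus, Spielman and Srivastava do in [10]. Here the $e_i$ are the standard basis vectors.

**LEMMA 4.2.** *Let $W=(w_{ij})\in[0,1]^{n\times n}$ be symmetric, with zero diagonal and row sums at most $R$. There is a graph $H_0$, all of whose edges $\{i,j\}$ have $w_{ij}>0$, such that $\|A(H_0)-W\|\le16\sqrt R$.*

*Proof.* For $i<j$ with $w_{ij}>0$, let $\xi_{ij}$ be independent $0$-$1$ variables of mean $w_{ij}$, and let $z_{ij}:=(e_i+e_j,\,e_i-e_j)\in\mathbb R^{2n}$. Then $\|z_{ij}\|^2=4$, and for $a,b\in\mathbb R^n$,
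$$\big(z_{ij}^T(a,b)\big)^2\le4(a_i^2+a_j^2+b_i^2+b_j^2).$$
As $\operatorname{Var}(\xi_{ij})\le w_{ij}$, the matrix on the right of (12) has norm at most $16R$.

Take the values $\varepsilon_{ij}$ given by (12), and let $H_0$ consist of the pairs with $\varepsilon_{ij}=1$. The two diagonal $n\times n$ blocks of the matrix on the left of (12) have norm at most $16\sqrt R$, and their difference is $2(A(H_0)-W)$. $\square$

**THEOREM 4.1.** *There are absolute constants $C,\Lambda_0$ with the following property. For all admissible data with $\Lambda\ge\Lambda_0$ there is a connected graph $H$ on $n$ vertices such that*
$$|\Lambda_H-\Lambda|\le C\Lambda^{2/3},\qquad \lambda_H\ge-\ell-C\Lambda^{2/3},\qquad |\Sigma_H-\Sigma|\le Cn\Lambda^{-1/3},$$
*and*
$$\alpha(H)\ge\kappa(n,\Lambda,\ell,\Sigma)-2n\Lambda^{-2/3}.$$
*If $\kappa=\min\{\kappa_2,\kappa_4\}$, then also $|\lambda_H+\ell|\le C\Lambda^{2/3}$.*

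*Proof.* Take $p,q,m$ from Lemma 4.1. Put $\eta:=\Lambda^{-2/3}$ and $\gamma:=1-4\eta$. For large $\Lambda_0$ we have $\gamma>0$ and $\eta n\ge1$. Let
$$P:=\lceil\gamma p+\eta n\rceil,\qquad Q:=\lceil\gamma q+\eta n\rceil .$$
Then $P+Q\le\gamma n+4\eta n=n$, and
$$P,Q\ge\eta n,\qquad P\ge\gamma p,\qquad Q-1\ge\gamma q,\qquad |P-p|,\,|Q-q|\le4\eta n. \tag{13}$$

Choose disjoint sets $S,Y\subseteq\{1,\dots,n\}$ of sizes $P,Q$. Define a symmetric matrix $W$ by
$$w_{ij}:=\begin{cases}\gamma\sqrt{\Lambda m/(PQ)},&\text{if one of }i,j\text{ is in }S\text{ and the other in }Y,\\ \gamma(\Lambda-m)/(Q-1),&\text{if }i,j\in Y,\ i\ne j,\\ 0,&\text{otherwise.}\end{cases}$$
By (10) and (13) its entries lie in $[0,1]$. Its row sums are at most $\Lambda+\Lambda\eta^{-1/2}\le2\Lambda^{4/3}$.

Let $\mathbf 1_S,\mathbf 1_Y$ be the incidence vectors of $S,Y$. On the plane with basis $\mathbf 1_S/\sqrt P$, $\mathbf 1_Y/\sqrt Q$, the matrix $W$ acts as
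$$\gamma\begin{pmatrix}0&\sqrt{\Lambda m}\\ \sqrt{\Lambda m}&\Lambda-m\end{pmatrix},$$
with eigenvalues $\gamma\Lambda$ and $-\gamma m$. Its remaining eigenvalues lie in $[-1,0]$. A unit eigenvector for $\gamma\Lambda$ is
$$w:=\sqrt{\frac m{\Lambda+m}}\,\frac{\mathbf 1_S}{\sqrt P}+\sqrt{\frac\Lambda{\Lambda+m}}\,\frac{\mathbf 1_Y}{\sqrt Q}.$$
From $\Phi(p,m)=\Sigma$, (13) and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, we get
$$|\mathbf 1^Tw-\sqrt\Sigma|\le4\sqrt{\eta n}=4\sqrt n\,\Lambda^{-1/3}. \tag{14}$$

Let $H_0$ be given by Lemma 4.2. Form a spanning tree by taking a path through $Y$ and joining each vertex outside $Y$ to one vertex of $Y$, using no vertex of $Y$ more than $\lceil1/\eta\rceil$ times. This tree has spectral radius at most $2+\sqrt{\lceil1/\eta\rceil}$, and so has each of its subgraphs. Let $H$ be the union of $H_0$ and the tree. Then $H$ is connected, and
$$E:=\|A(H)-W\|=O(\Lambda^{2/3}).$$

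The vertices outside $Y$ form a stable set, so $\alpha(H)\ge n-Q\ge\kappa-2\eta n$. The extreme eigenvalues of $A(H)$ and $W$ differ by at most $E$. The minimum eigenvalue of $W$ lies in $[-\ell,-\gamma m]$, and $(1-\gamma)\Lambda=4\Lambda^{1/3}$. Together with the last statement of Lemma 4.1, this proves all claims on $\Lambda_H$ and $\lambda_H$.

Finally we estimate $\Sigma_H$ by the argument of Davis and Kahan [3]. Let $v$ be the unit Perron vector of $H$, and let $z$ be its projection onto $w^\perp$. The matrix $W$ is negative semidefinite on this invariant subspace. Projecting the equation $(\Lambda_HI-W)v=(A(H)-W)v$ onto $w^\perp$ therefore gives $\Lambda_H\|z\|\le E$. As $v^Tw\ge0$,
$$\|v-w\|\le\sqrt2\,\|z\|=O(\Lambda^{-1/3}).$$
With (14) this yields $|\sqrt{\Sigma_H}-\sqrt\Sigma|=O(\sqrt n\,\Lambda^{-1/3})$. Both square roots are at most $\sqrt n$, so the claim on $\Sigma_H$ follows. $\square$

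**COROLLARY 4.1.** *Let $B:[0,1]^3\to\mathbb R$ be continuous. Suppose that connected graphs $H$ of order $n$ satisfy*
$$\alpha(H)\le nB\left(\frac{\Lambda_H}n,\frac{-\lambda_H}{\Lambda_H},\frac{\Sigma_H}n\right)+o(n)\qquad\text{as }\Lambda_H\to\infty .$$
*Take any sequence of admissible data with $\Lambda\to\infty$. If $B$ is nondecreasing in its second variable, or if $\kappa=\min\{\kappa_2,\kappa_4\}$ along the sequence, then*
$$\kappa(n,\Lambda,\ell,\Sigma)\le nB\left(\frac\Lambda n,\frac\ell\Lambda,\frac\Sigma n\right)+o(n).$$

*Proof.* The graphs of Theorem 4.1 have $\alpha(H)\ge\kappa-o(n)$ and
$$\frac{\Lambda_H}n=\frac\Lambda n+o(1),\qquad \frac{\Sigma_H}n=\frac\Sigma n+o(1),\qquad \frac{-\lambda_H}{\Lambda_H}\le\frac\ell\Lambda+o(1).$$
Under the second hypothesis the last relation is an equality. In both cases the claim follows from the uniform continuity of $B$. $\square$

If $B$ does not depend on its second variable, we can take $\ell=\Lambda$. Thus $\kappa(n,\Lambda,\Lambda,\Sigma)$ is, up to $o(n)$ as $\Lambda\to\infty$, the best continuous bound on $\alpha(G)$ in terms of $n,\Lambda,\Sigma$. By (1) and Theorem 3.3, the same holds for $\vartheta(G)$ and $\chi(\overline G)$.

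## 5 Comparisons

In this section we complete the proof of (3), and compare $\kappa$ with other bounds on an example.

**THEOREM 5.1.** *For any graph $G$ with an edge, $\kappa_0(G)\le\min\{\iota_1,\iota_2,\iota_3,\iota_4\}$.*

*Proof.* By definition $\kappa_2(G)=\iota_2$. Let $k:=n-\kappa_1\in(0,\Lambda]$, so that $\Sigma=f(k)$.

Since $(k+1)(2\Lambda+1-k)\le(\Lambda+1)^2$, we have $\Sigma\ge\Lambda(k+1)/k$. This is the inequality $\kappa_1\le\iota_1$.

For $s:=\min\{\kappa_1,\kappa_3\}$, the inequality $p_0\le s$ of Lemma 2.1 reads
$$s^2-(n-\Lambda)s-\Lambda(n-1-\Lambda)\le0 .$$
The larger root of this quadratic is $\iota_3$, so $s\le\iota_3$.

If $k\ge1$, then $\Sigma\ge(\Lambda+1)^2/(2k)\ge2(\Lambda+1-k)$, that is, $\kappa_1\le\iota_4$. If $k<1$, then $\Sigma>f(1)=(\Lambda+1)^2/2\ge2\Lambda$, and so $\iota_4>n-1\ge\kappa_2$. $\square$

Let $G_d$ be obtained from the complete multipartite graph $K_{2,\dots,2}$ on $6d$ vertices and a disjoint copy of $K_{d,25d}$, by adding one edge from the former to the larger class of the latter. This graph is connected, with $n=32d$, minimum degree $\delta=d$, and $\alpha(G_d)\ge25d$.

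**PROPOSITION 5.1.** *For the graphs $G_d$, as $d\to\infty$,*
$$\kappa(G_d)\le26d+O(\sqrt d),\qquad \iota_2=31d+O(1),\qquad \iota_4=29d+O(1).$$
*For large $d$, each of $\iota_1$, $\iota_3$ and the bound (9) exceeds $29d$.*

*Proof.* The added edge is a perturbation of norm $1$, so $\Lambda=6d+O(1)$ and $\lambda_{G_d}=-5d+O(1)$. Without that edge, the two largest eigenvalues are $6d-2$ and $5d$. The projection argument in the proof of Theorem 4.1, applied with this gap, shows that $u$ is within $O(1/d)$ of the normalized incidence vector of $K_{2,\dots,2}$. Hence $\Sigma=6d+O(1)$.

Substitution gives $\kappa_1=26d+O(\sqrt d)$, the stated values of $\iota_2$ and $\iota_4$, and $\iota_3=(13+\sqrt{325})d+O(1)$. The clique number is $3d$, so $\Sigma/(\Sigma-\Lambda)\le3d$ by [13]. Thus $\iota_1\ge29d+1$.

Let $x$ equal $1/2$ on $K_{2,\dots,2}$, $1$ on the larger class of $K_{d,25d}$, and $-1/5$ on the smaller class. Then $x^TAx=-d^2-3d+1<0$. For $t>-\lambda_{G_d}$ the Cauchy–Schwarz inequality gives
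$$t\,\mathbf 1^T(A+tI)^{-1}\mathbf 1\ge\frac{t(\mathbf 1^Tx)^2}{x^T(A+tI)x}\ge\frac{(\mathbf 1^Tx)^2}{\|x\|^2}=\frac{27.8^2}{26.54}\,d>29d. \qquad\square$$

In particular, the conjecture $\iota_2\le\iota_4$ from [11, Section 4] is false, even for connected graphs.

The graph $G_d$ has average degree $\mu=43d/16+O(1)$, and its largest Laplacian eigenvalue $L$ is at least $26d$. With $\ell=-\lambda_{G_d}$, the bounds of [6], [5] and [7], namely
$$\frac{n\Lambda\ell}{\delta^2+\Lambda\ell},\qquad n\left(1-\frac\delta L\right),\qquad \frac{n\ell(\mu+\ell)}{(\delta+\ell)^2},$$
therefore all exceed $29d$ for large $d$. So does Wilf's bound, which is at least $n-\mu$. Hence $\kappa$ can be smaller than all these bounds at once, by a positive fraction of $n$. They use other data, as does (9), and we do not claim that $\kappa$ is below them on every graph.

## 6 Conclusion

We replaced the four bounds of [11] by a single bound $\kappa$ in the same data, which never exceeds any of them and also bounds the theta number. As $\Lambda\to\infty$, it is optimal up to $o(n)$ among the bounds that are continuous in the normalized data and nondecreasing in $|\lambda_G|$. Two questions remain open. The first is what can be gained without monotonicity when $\kappa<\min\{\kappa_2,\kappa_4\}$. The second is what the best bound is for bounded $\Lambda$, or at a precision finer than $o(n)$.
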